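# A Threshold Theorem for Limited Independence, with Tight Bounds for Hash-Based Hyperdimensional Encodings

Claude

*Autonomous unpublished manuscript*

## Abstract

Hash-based encoders for hyperdimensional computing replace a stored random codebook by one in which only a limited number of codewords, say any $t$, are independent. We determine what this hypothesis guarantees about all inputs at once. For every codeword distribution on a finite set and every forbidden configuration of $n$ codewords, we locate, within a factor polynomial in $n$, the alphabet size at which $t$-wise independence stops excluding the configuration. A union bound over $t$ symbols is always optimal up to that factor.

We apply this to records of $s$ symbols from an alphabet of size $m$. The encoding must keep separable every pair of classes whose convex hulls have squared distance at least $\gamma$. For $\gamma\le s$ and $m\ge(12s^2/\gamma)^9$, the least dimension that works for all $t$-wise independent codebooks is
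$$\Theta\!\left(\frac{s^4\log m}{t\gamma^2}\right).$$
This holds for dense sign codes when $2\le t\le 2s^2/\gamma$, and for partitioned Bloom filters when $2\le t\le 2s$. The lower bound applies to every symmetric element-wise bundling rule. It allows the hash functions to share a seed. For separately seeded functions we prove a better upper bound, which needs only pairwise independence.

## 1 Introduction

In hyperdimensional computing (HDC), each symbol of an alphabet receives a random codeword, and a record is represented by bundling the codewords of its symbols (Kanerva, 2009). Linear classifiers are then trained on the bundles. For large alphabets the codebook is too big to store, and Thomas et al. (2022) proposed generating it by hashing. They showed that dense sign codes and Bloom filters both preserve linear separability in dimension $O(s^3\log m/\gamma^2)$. Here $s$ is the record size, $m$ is the alphabet size, and $\gamma$ is the squared distance between the convex hulls of the classes.

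Their proofs use the independence of any $2s$ codewords, and the memory of a hash function grows with its independence. They therefore raised the prospect of using much less independence, and suggested justifying this through randomness in the data.

Without an assumption on the data, the question is a general one. A guarantee for all inputs is usually proved by a union bound over configurations of symbols, which requires as much independence as there are symbols in a configuration. Could another argument manage with less? Limited independence also controls moments and spectra, so it is not evident that union bounds are the best available tool. We show that they are, up to a polynomial factor in the alphabet size.

Our contributions are the following.

- **A threshold theorem** (Theorem 4). To each configuration of $n$ codewords we attach a number $D_t$, defined by the likelihood of its pieces of size at most $t$. Every $t$-independent codebook on $m$ symbols contains the configuration with probability at most $m/D_t$. Once $m\ge \mathrm{poly}(n)\,D_t$, some exactly $t$-independent codebook contains it with high probability.

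- **The tradeoff between independence and dimension** (Corollary 10). For $\gamma\le s$ and polynomially large alphabets, the dimension needed to preserve all $\gamma$-separations under every $t$-independent codebook is $\Theta(s^4\log m/(t\gamma^2))$. This covers dense codes for $2\le t\le 2s^2/\gamma$ and partitioned Bloom filters for $2\le t\le 2s$. For these two schemes, the order $s^3\log m/\gamma^2$ is the best that independence of $2s$ codewords can give.

- **Restricted isometries** (Corollary 8). For $2\le t\le n$ and $m\ge(6n)^9$, sign matrices with $t$-wise independent columns need $\Theta(n^2\log m/t)$ rows before they are guaranteed to be restricted isometries of order $2n$.

- **Separately seeded hash functions** (Theorem 11). If the functions of a partitioned Bloom filter are drawn independently from a pairwise independent family, dimension $O(s^{7/2}\log m/\gamma^2)$ suffices for all data.

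## 2 Background and Related Work

### 2.1 Background on Hyperdimensional Encodings

Codewords lie in a finite set $\Omega$ and have a distribution $\mu$ of full support. In a *block code*, the codeword of a symbol $a$ is
$$\phi(a)=(\psi_1(a),\dots,\psi_k(a))\in\Omega_1\times\dots\times\Omega_k,$$
and $\mu$ is a product measure. We measure its size by
$$N=\sum_{i=1}^k(|\Omega_i|-1).$$

Dense sign codes and codes with independent sparse bits have $N=d$, where $d$ is the dimension. A *partitioned Bloom filter* (Bloom, 1970) has $k$ blocks of $B=d/k$ bits, and each symbol sets one uniformly random bit per block. It has $N=d-k$. The block form of the sparse Johnson–Lindenstrauss transform (Kane and Nelson, 2014) has $N=2d-k$.

A bundling rule is *block-wise* if block $i$ of the encoding $\phi(x)$ of a record $x$ is some vector-valued function of the multiset $\{\psi_i(a):a\in x\}$. Sum, OR, majority and thresholded sum are examples.

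Thomas et al. (2021) and Clarkson et al. (2023) analyze the capacity of such schemes with fully random codewords. Garg et al. (2026) give nearly tight bounds for reading off individual features linearly. These works do not give lower bounds in terms of independence.

### 2.2 Hashing and Limited Independence

**Definition 1 ($t$-Independent Codebook).** A random codebook $(\phi(a))_{a\in\mathcal A}$ is *$t$-independent* if the codewords of any $t$ distinct symbols are independent, each with law $\mu$.

Drawing $\psi_1,\dots,\psi_k$ independently from a $t$-independent family is one way to obtain such a codebook. Definition 1 also permits dependence among the functions that no $t$ symbols can reveal. Section 4.4 returns to this distinction.

Mitzenmacher and Vadhan (2008) explain the success of simple hash functions by entropy in the data. Worst-case lower bounds on independence have been proved for particular problems, including linear probing (Pătraşcu and Thorup, 2010), properties of random graphs (Alon and Nussboim, 2008), and percolation (Benjamini et al., 2012). We know of no earlier result that locates the threshold for arbitrary configurations of codewords.

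### 2.3 Related Work on Thresholds and Planted Structures

Our parameter $D_t$ is a truncated form of the *spread* used by Frankston et al. (2021) for the fractional version of the conjecture of Kahn and Kalai (2007). That theory concerns fully independent samples.

Our proof plants a configuration and then repairs the marginals. Repairing an almost independent distribution by mixing goes back to Alon et al. (2003). The duality with low-degree polynomials appears in Bazzi (2009). O'Donnell and Zhao (2018) combine that duality with hypercontractivity on the Boolean cube.

Hypercontractive constants deteriorate with $|\Omega|$, which here is exponentially large. The main step below is an $L^1$ estimate that does not depend on $\Omega$. It is related to moment inequalities for $U$-statistics (Giné et al., 2000). It also uses Markov's polynomial inequality along a noise operator, as in Eskenazis and Ivanisvili (2020).

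The closest quantitative precedent is Ding et al. (2021). They certify the restricted isometry property of order $n$ for random matrices with $d$ rows in time $\exp(\tilde O(n^2/d))$, and give low-degree evidence that this is optimal. Corollary 8 is an unconditional counterpart for independence. Passing from small supports to large ones follows Koiran and Zouzias (2014). The subsampling in Theorem 11 follows an idea of Katz and Trevisan (2000), and a similar square-root loss appears in the work of Lund and Potukuchi (2020) on randomly punctured codes.

## 3 Problem Formulation and the Threshold Theorem

A *record* is an $s$-element subset $x$ of an alphabet $\mathcal A$ of size $m$. Its indicator vector is $b(x)\in\{0,1\}^m$. Throughout, $m\ge\max(t,2s)$, $\delta\in(0,1)$, logarithms are natural, and $L=\log(2m/\delta)$.

**Definition 2 (Separation-Preserving Encoding).** Two families of records are *$\gamma$-separated* if the convex hulls of their indicator vectors have squared distance at least $\gamma$. An encoding *preserves $\gamma$-separation* if, for every such pair, the encoded families have disjoint convex hulls.

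This is the uniform guarantee of Thomas et al. (2022): one codebook must serve every pair of classes. As in their Theorem 1, it follows from preservation of dot products. Suppose that, for some $c>0$,
$$\big|c\,\phi(x)\cdot\phi(x')-|x\cap x'|\big|\le\Delta\quad\text{for all records }x,x'. \tag{1}$$
A difference of two convex combinations has coefficients of total absolute value at most $2$. After scaling by $c$, its squared length therefore changes by at most $4\Delta$. So (1) with $\Delta<\gamma/4$ preserves $\gamma$-separation.

A uniform guarantee fails when some symbols receive an unfortunate tuple of codewords. The next definition describes such tuples in general.

**Definition 3 (Patterns).** A *pattern* is a nonempty set $\mathcal B\subseteq\Omega^n$. A codebook *contains* $\mathcal B$ if $(\phi(a_1),\dots,\phi(a_n))\in\mathcal B$ for some distinct symbols $a_1,\dots,a_n$. For $1\le t\le n$, let $D_t(\mathcal B)$ be the least $D$ for which some probability distribution $P$ on $\mathcal B$ satisfies
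$$P(z_R=w)\le D^{|R|}\mu^R(w)\qquad\text{for all }R\subseteq[n]\text{ with }|R|\le t,\text{ and all }w\in\Omega^R.$$

Thus $D_t$ is small when the pattern can be realized without making any piece of at most $t$ codewords much more likely than it is by chance.

**Theorem 4.** *Let $\mu$ be any distribution of full support on a finite set $\Omega$, let $\mathcal B\subseteq\Omega^n$ be a pattern, and let $1\le t\le n$.*

1. *Every $t$-independent codebook on $m$ symbols contains $\mathcal B$ with probability at most $m/D_t(\mathcal B)$.*
2. *If $m\ge 1200\,n^3t^4\,D_t(\mathcal B)/\delta^2$, then some $t$-independent codebook on $m$ symbols contains $\mathcal B$ with probability at least $1-\delta$.*

The proof is in Appendix A.1. The first part is a union bound. The second shows that no argument using only $t$-independence can extend the permitted alphabet size by more than a factor $O(n^3t^4)$, for constant $\delta$. This factor does not depend on $\Omega$, $\mu$ or $\mathcal B$. Encoding dimensions depend on $\log m$, so for polynomially large alphabets it will cost us only a constant.

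## 4 Encoding Categorical Data with Limited Independence

We first identify a pattern that defeats every block-wise bundling rule. We then show that dense and sparse codes attain the resulting bound.

### 4.1 A Lower Bound for Block-Wise Bundling

Call two disjoint sets $X,X'$ of $n$ symbols *twins* if, in every block $i$, the multisets $\{\psi_i(a):a\in X\}$ and $\{\psi_i(a):a\in X'\}$ are equal.

**Theorem 5.** *For any block code, let $1\le t\le n$ and suppose that*
$$N\le\frac{3n^2}{t}\log\frac{\delta^2m}{(5n)^8}.$$
*Then some $t$-independent codebook has twins of size $n$ with probability at least $1-\delta$.*

The proof is in Appendix A.2. Twins may be much larger than a record. They still obstruct learning, because the records drawn from $X$ and those drawn from $X'$ have the same average encoding.

**Theorem 6.** *Take any block code and any block-wise bundling rule. Let $0<\gamma\le s$ and $1\le t\le 2s^2/\gamma$, and suppose that*
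$$N\le\frac{5s^4}{t\gamma^2}\log\frac{\delta^2m}{(10s^2/\gamma)^8}.$$
*Then there is a $t$-independent codebook for which, with probability at least $1-\delta$, two $\gamma$-separated families of records have the same encoded centroid.*

The proof is in Appendix A.3. On this event no affine classifier separates the two encoded families, and (1) fails for every $\Delta<\gamma/4$. The families depend on the codebook, as Definition 2 allows.

### 4.2 Dense Codes

Let $\mu$ be uniform on $\{\pm1\}^d$ and bundle by summation. Then $\phi(x)=\Phi b(x)$, where the columns of $\Phi$ are the codewords.

**Theorem 7.** *There is an absolute constant $C$ such that the following holds. Let $0<\gamma\le s$, $2\le t\le 2s^2/\gamma$ and $d\ge Cs^4L/(t\gamma^2)$. Then every $t$-independent dense codebook preserves $\gamma$-separation with probability at least $1-\delta$. After scaling by $1/\sqrt d$, the encoded hulls have squared distance at least $\gamma/2$.*

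At $t\approx 2s^2/\gamma$ the dimension is $O(s^2L/\gamma)$, the order given by the classical width estimates for fully random matrices (Kashin, 1977; Garnaev and Gluskin, 1984). Independence therefore continues to help well beyond the record size.

**Corollary 8.** *Let $2\le t\le n$ and $m\ge(6n)^9$. Consider $d\times m$ sign matrices whose columns are uniform and $t$-wise independent.*

1. *If $d\le n^2\log m/(3t)$, some such distribution has, with probability at least $1/2$, a nonzero $2n$-sparse vector in its kernel.*
2. *If $d\ge Cn^2\log m/t$ for a suitable absolute constant $C$, every such distribution satisfies, with probability at least $2/3$,*
$$\tfrac12\|v\|_2^2\le\tfrac1d\|\Phi v\|_2^2\le\tfrac32\|v\|_2^2\quad\text{for all $2n$-sparse }v.$$

Both results are proved in Appendix A.4. In this range, polylogarithmic independence alone cannot improve the quadratic row count of coherence arguments by more than a polylogarithmic factor.

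### 4.3 Sparse Codes

We now take a partitioned Bloom filter with $k$ blocks of $B=d/k$ bits, bundled by OR.

**Theorem 9.** *Let $2\le t\le 2s$. For every $t$-independent codebook, with probability at least $1-\delta$, inequality (1) holds with $c=1/k$ and*
$$\Delta=\frac{15s^2k}{d}+\frac{8s^2L}{tk}.$$

The proof is in Appendix A.5. For $\gamma\le s$, the choice
$$k=\left\lceil\frac{80s^2L}{t\gamma}\right\rceil,\qquad B=\left\lceil\frac{150s^2}{\gamma}\right\rceil \tag{2}$$
gives $\Delta\le\gamma/5$ and $d=O(s^4L/(t\gamma^2))$.

**Corollary 10.** *Let $0<\gamma\le s$ and $m\ge(12s^2/\gamma)^9$. Let $d^*$ be the least dimension in which every $t$-independent codebook preserves $\gamma$-separation with probability greater than $1/2$. Then*
$$d^*=\Theta\!\left(\frac{s^4\log m}{t\gamma^2}\right)$$
*for dense codes with $2\le t\le 2s^2/\gamma$. The same holds for partitioned Bloom filters, with the best choice of $k$, when $2\le t\le2s$.*

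*Proof.* For the upper bounds, use Theorems 7 and 9 with $\delta=1/3$. For the lower bounds, use Theorem 6 with $\delta=1/2$ and $N\le d$. Since $4\cdot10^8\le12^8$, the logarithm in that theorem is at least $\frac19\log m$. ∎

**Remark (Decoding does not imply learning).** Thomas et al. (2022) questioned whether a representation that can be decoded must also be suitable for learning. It need not be.

Take $B=8s$, $k=\lceil2sL\rceil$ and any $2$-independent codebook. Two given symbols agree in at least $k/s$ blocks with probability at most $(es/B)^{k/s}\le e^{-2L}$. With probability at least $1-\delta$ no pair does so, and then the usual membership test is exact on every record.

Here $d=O(s^2L)$. Let $\delta=1/4$, let $\gamma/s$ be a sufficiently small constant, and let $m$ be a sufficiently large polynomial in $s$. Theorem 6 then gives a codebook that, with probability at least $1/2$, decodes every record exactly and yet fails to preserve $\gamma$-separation.

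### 4.4 Construction of Hash Functions

**A shared seed.** With the parameters (2), each event in the proof of Theorem 9 involves only $O(tL)$ hash values. It therefore suffices to use one $O(tL)$-independent function $\mathcal A\times[k]\to[B]$. After rounding $B$ up to a power of two, such a function takes $O(tL\log(mkB))$ bits (Vadhan, 2012).

For constant $\delta$ and $1/\gamma\le\mathrm{poly}(m)$, this is $O(t\log^2m)$ bits. At $t=2s$ it improves on the $O(s^2\log^2m/\gamma)$ bits of Thomas et al. (2022), at the same order of dimension.

Conversely, a $t$-independent codebook is in particular a $t$-independent function on $\mathcal A\times[k]$. In the range of Corollary 10, the independence required of a single function is thus determined up to a factor $O(\log m)$.

**Separate seeds.** Mutual independence of the $k$ functions is an additional resource, and it gives a better bound.

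**Theorem 11.** *Let $2\le t\le2s$. Let the functions $\psi_1,\dots,\psi_k:\mathcal A\to[B]$ of a partitioned Bloom filter be mutually independent, each drawn from a $t$-independent family. With probability at least $1-\delta$, inequality (1) holds with $c=1/k$ and*
$$\Delta=\frac{15s^2k}{d}+\frac{14s^{3/2}L}{k\sqrt t}.$$

The proof is in Appendix A.6. For $t=2$ and $\gamma\le s$, it suffices to take $k=O(s^{3/2}L/\gamma)$ and $d=O(s^{7/2}L/\gamma^2)$, with no assumption on the data. This dimension is a factor $\sqrt s$ below what Corollary 10 requires of general $2$-independent codebooks.

## 5 Conclusion and Discussion

Theorem 4 reduces the question of whether limited independence excludes a configuration to estimating one quantity, $D_t$. For dense codes and partitioned Bloom filters over large alphabets, this gives a tight law: in the ranges of Corollary 10, independence times dimension must be of order $s^4\log m/\gamma^2$.

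The lower bounds are existential. They do not show that any particular hash family used in practice fails. They also do not extend to separately seeded functions. Theorem 11 shows this for sparse codes. For dense codes with mutually independent coordinates, each pairwise independent across symbols, the method of Rudelson and Vershynin (2008) gives restricted isometries with a nearly linear number of rows.

We have not determined whether the factor $\sqrt{s/t}$ lost in Theorem 11 is necessary. Tight bounds also remain open for unpartitioned Bloom filters, and for partitioned filters with $t>2s$.

## Appendix

### A.1 Proof of Theorem 4

We use two classical inequalities.

**Markov's polynomial inequality** (Cheney, 1966). A real polynomial $p$ of degree at most $t$ satisfies $|p'(0)|\le2t^2\max_{[0,1]}|p|$.

**Bonami's lemma** (O'Donnell, 2014, Chapter 9). A multilinear polynomial $Y$ of degree at most $j$ in independent uniform signs satisfies $\mathbb EY^4\le9^j(\mathbb EY^2)^2$. By Hölder's inequality, it follows that $(\mathbb EY^2)^{1/2}\le3^j\,\mathbb E|Y|$.

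Let $P$ attain $D=D_t(\mathcal B)$, and note that $D\ge1$. Write $g_R$ for the density of its $R$-marginal with respect to $\mu^R$. Then $0\le g_R\le D^{|R|}$ whenever $|R|\le t$.

Take disjoint groups $G_1,\dots,G_n$ of $M$ symbols each, and consider two laws for their codewords.

- Under $Q$, all codewords are independent with law $\mu$.
- Under the *planted* law $\Pi$, draw $z\sim P$ and, independently, a uniform symbol $a_u\in G_u$ for each $u$. Set $\phi(a_u)=z_u$, and draw the other codewords independently from $\mu$.

A codebook drawn from $\Pi$ always contains $\mathcal B$. Unmarked expectations and norms refer to $Q$. Let $V_t$ be the linear span of the functions that depend on at most $t$ codewords.

**Lemma 12.** *Suppose that $M\ge D$, and put $\kappa=12t^2\sqrt{2D/M}$. Then every $f\in V_t$ satisfies*
$$|\mathbb E_\Pi f-\mathbb Ef|\le(e^{n\kappa}-1)\,\|f\|_1.$$

*Proof.* Write the Hoeffding decomposition $f=\sum_{|J|\le t}f_J$. The component $f_J$ depends only on the codewords of the symbols in $J$, and it has mean zero in each of them separately.

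For $R\subseteq[n]$ let $G_R=\prod_{u\in R}G_u$. For $a\in G_R$, let $f_a$ be the component indexed by the entries of $a$. Put $\phi(a)=(\phi(a_u))_{u\in R}$ and $g_a=g_R(\phi(a))$.

Given the planted positions, $f_J$ has expectation zero under $\Pi$ unless every symbol of $J$ is planted. A given $a\in G_R$ is planted with probability $M^{-|R|}$. Therefore
$$\mathbb E_\Pi f-\mathbb Ef=\sum_{1\le|R|\le t}M^{-|R|}\sum_{a\in G_R}\mathbb E[f_ag_a]. \tag{3}$$
Fix $R$ of size $j$. We bound its term in three steps.

*Step 1: isolating the components.* Let $f^R=\sum_{a\in G_R}f_a$. We claim that
$$\|f^R\|_1\le(2t^2)^j\|f\|_1. \tag{4}$$

For $\rho\in[0,1]$, let $T_{u,\rho}$ be the averaging operator that resamples each codeword of $G_u$ independently with probability $1-\rho$. It is a contraction on $L^1$, and it multiplies $f_J$ by $\rho^{|J\cap G_u|}$.

For any function $h$ with $|h|\le1$, the map $\rho\mapsto\mathbb E[h\,T_{u,\rho}f]$ is a polynomial of degree at most $t$, bounded by $\|f\|_1$ on $[0,1]$. Apply Markov's polynomial inequality at $\rho=0$ and maximize over $h$. This gives
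$$\Big\|\sum_{J:\,|J\cap G_u|=1}f_J\Big\|_1\le2t^2\|f\|_1.$$
The function on the left again lies in $V_t$. Apply this projection successively for each $u\in R$, and then average over the groups outside $R$. The result is $f^R$, which proves (4).

*Step 2: passing to a square function.* Let $F=(\sum_{a\in G_R}f_a^2)^{1/2}$. We claim that
$$\mathbb EF\le6^j\|f^R\|_1. \tag{5}$$

Assign a sign $\epsilon_b$ to every symbol $b$. For $u\in R$, let $A_u^+$ average over the codewords in $G_u$ with positive sign. Let $A_u^-$ average over those with negative sign.

The operator $A_u^--A_u^+$ has norm at most $2$ on $L^1$, and it multiplies $f_a$ by $\epsilon_{a_u}$. For every choice of signs we thus have
$$\Big\|\sum_{a\in G_R}\Big(\prod_{u\in R}\epsilon_{a_u}\Big)f_a\Big\|_1\le2^j\|f^R\|_1.$$

For a fixed codebook, the sum is a polynomial of degree $j$ in the signs, with root mean square $F$. Averaging over uniform signs and applying Bonami's lemma proves (5).

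*Step 3: using the bound on the marginals.* Let $W=(\sum_{b\in G_R}g_b^2)^{1/2}$, and fix $a\in G_R$. Suppose that $b$ agrees with $a$ exactly on the coordinates in $R'\subseteq R$. Integrating out the other codewords gives
$$\mathbb E[g_b\mid\phi(a)]=g_{R'}\big((\phi(a_u))_{u\in R'}\big)\le D^{|R'|}.$$
There are at most $M^{j-|R'|}$ such tuples $b$, and $g_b^2\le D^jg_b$. Hence
$$\mathbb E[W^2\mid\phi(a)]\le D^j\sum_{R'\subseteq R}M^{j-|R'|}D^{|R'|}=D^j(M+D)^j\le(2DM)^j.$$

Where $g_a>0$ we have $W>0$, and Jensen's inequality gives $\mathbb E[1/W\mid\phi(a)]\ge(2DM)^{-j/2}$. The product $|f_a|g_a$ is a function of $\phi(a)$. With the convention $0/0=0$, it follows that
$$\sum_{a\in G_R}\mathbb E\big[|f_a|g_a\big]\le(2DM)^{j/2}\,\mathbb E\sum_{a\in G_R}\frac{|f_a|g_a}{W}\le(2DM)^{j/2}\,\mathbb EF. \tag{6}$$
The last step is the Cauchy–Schwarz inequality.

By (4), (5) and (6), the term of (3) indexed by $R$ has absolute value at most $\kappa^j\|f\|_1$. Finally, $\sum_{j\ge1}\binom nj\kappa^j\le e^{n\kappa}-1$. ∎

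*Proof of Theorem 4.* For part 1, suppose that the codebook contains $\mathcal B$ with probability $p>0$. Condition on this event, and let $P'$ be the law of the codewords of the lexicographically first witnessing tuple. For $1\le|R|\le t$, a union bound over tuples of $|R|$ distinct symbols gives
$$P'(z_R=w)\le\frac{m^{|R|}\mu^R(w)}{p}\le\Big(\frac mp\Big)^{|R|}\mu^R(w).$$
Thus $D_t(\mathcal B)\le m/p$.

For part 2, take $M=\lfloor m/n\rfloor\ge1152\,n^2t^4D/\delta^2$. Then $n\kappa\le\delta/2$, so $e^{n\kappa}-1\le\delta$. By Lemma 12, the functional $f\mapsto\mathbb E_\Pi f-\mathbb Ef$ has norm at most $\delta$ on the subspace $V_t$ of $L^1(Q)$.

The Hahn–Banach theorem gives a function $H$ with $|H|\le\delta$ and
$$\mathbb E_\Pi f-\mathbb Ef=\mathbb E[Hf]\qquad\text{for all }f\in V_t.$$
Taking $f=1$ shows that $\mathbb EH=0$. Hence
$$\nu=\frac{\Pi+(\delta-H)\,Q}{1+\delta}$$
is a probability distribution, and $\mathbb E_\nu f=\mathbb Ef$ for every $f\in V_t$. This says precisely that $\nu$ is $t$-independent.

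Under $\nu$, the codebook contains $\mathcal B$ with probability at least $1/(1+\delta)\ge1-\delta$. Give the remaining $m-nM$ symbols independent codewords from $\mu$. ∎

### A.2 Proof of Theorem 5

We first show that second moments suffice to bound $D_t$.

**Lemma 13.** *Suppose that a distribution on $\mathcal B\subseteq\Omega^n$ has marginal densities satisfying $\mathbb E_{\mu^R}\,g_R^2\le K^{|R|}$ for $1\le|R|\le t$. Then $D_t(\mathcal B)\le6nK$.*

*Proof.* Under this distribution, $g_R(z_R)$ has mean at most $K^{|R|}$. It therefore exceeds $(3nK)^{|R|}$ with probability at most $(3n)^{-|R|}$. These probabilities sum to at most $e^{1/3}-1<1/2$.

Condition on none of these events occurring. The new marginal densities are at most $2(3nK)^{|R|}\le(6nK)^{|R|}$. ∎

The next calculation is similar to second-moment computations for permutation mixtures (Han and Niles-Weed, 2024).

*Proof of Theorem 5.* Twins form a pattern in $\Omega^{2n}$. To sample from it, draw $n$ independent codewords. Obtain the other $n$ by permuting the entries of each block, using an independent uniform permutation for each block.

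Consider a single block with $q$ possible values. Let its entries be $Y_1,\dots,Y_n$ on the first side and $Y_{\sigma(1)},\dots,Y_{\sigma(n)}$ on the second. Observe $j_1$ entries of the first side and $j_2$ of the second, where $j=j_1+j_2\le t$. Let $g$ be their joint density with respect to the product measure.

Choose an orthonormal basis $e_0=1,e_1,\dots,e_{q-1}$ for the functions of one entry. By Parseval's identity,
$$\mathbb Eg^2=\sum_{\alpha,\beta}\Big(\mathbb E\prod_{u=1}^{j_1}e_{\alpha_u}(Y_u)\prod_{v=1}^{j_2}e_{\beta_v}(Y_{\sigma(v)})\Big)^2.$$

For fixed $\sigma$, the inner expectation is $1$ if $\sigma$ maps the nonzero positions of $\beta$ onto those of $\alpha$ and preserves their labels. Otherwise it is $0$. So $\alpha$ and $\beta$ must use each nonzero label $l$ the same number of times, say $r_l$.

Put $r=\sum_lr_l$, and write $(n)_r=n(n-1)\cdots(n-r+1)$. A uniform permutation makes the required matching with probability $\prod_lr_l!/(n)_r$. There are $(j_1)_r/\prod_lr_l!$ choices of $\alpha$ and $(j_2)_r/\prod_lr_l!$ choices of $\beta$. Consequently
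$$\mathbb Eg^2=\sum_{\substack{r_1,\dots,r_{q-1}\ge0\\ r\le\min(j_1,j_2)}}\frac{(j_1)_r(j_2)_r}{(n)_r^2}\le\sum_{r_1,\dots,r_{q-1}\ge0}\Big(\frac{j_1j_2}{n^2}\Big)^r=\Big(1-\frac{j_1j_2}{n^2}\Big)^{-(q-1)}.$$

We have $j_1j_2/n^2\le j^2/(4n^2)\le1/4$, and $-\log(1-y)\le4y/3$ on $[0,1/4]$. Multiplying over the independent blocks gives
$$\mathbb Eg_R^2\le\exp\Big(\frac{Nj^2}{3n^2}\Big)\le K^j,\qquad K=\exp\Big(\frac{Nt}{3n^2}\Big).$$

Lemma 13, for a pattern of length $2n$, gives $D_t\le12nK$. Since $t\le n$,
$$\frac{1200\,(2n)^3t^4\cdot12nK}{\delta^2}\le\frac{(5n)^8K}{\delta^2}\le m,$$
where the last inequality is the hypothesis. Theorem 4 now applies. ∎

### A.3 Proof of Theorem 6

Put $n=\lfloor2s^2/\gamma\rfloor$. Then $n\ge\max(2s,t)$ and $n\ge4s^2/(3\gamma)$. It follows that $3n^2\ge5s^4/\gamma^2$, while $5n\le10s^2/\gamma$. Theorem 5 therefore gives a $t$-independent codebook that has twins $X,X'$ of size $n$ with probability at least $1-\delta$.

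Let $\mathcal Z$ consist of all $s$-subsets of $X$, and let $\mathcal Z'$ consist of all $s$-subsets of $X'$. A point in either convex hull has at most $n$ nonzero coordinates, and they sum to $s$. Its squared norm is thus at least $s^2/n$. The two hulls have disjoint supports, so their squared distance is at least $2s^2/n\ge\gamma$.

Now choose a record uniformly from $\mathcal Z$. Its entries in block $i$ are a sample of size $s$, without replacement, from the multiset $\{\psi_i(a):a\in X\}$. The corresponding multiset for $X'$ is the same. Hence each block of the encoding has the same distribution in the two families, and the encoded centroids coincide. ∎

### A.4 Proofs of Theorem 7 and Corollary 8

We use the following case of Vershynin (2018, Theorem 4.6.1). Let $A$ be a $d\times t$ matrix of independent uniform signs, and let $0<\varepsilon\le1$ and $u\ge0$. If $d\ge C_0(t+u)/\varepsilon^2$, where $C_0$ is an absolute constant, then $\|A^TA/d-I\|\le\varepsilon$ with probability at least $1-2e^{-u}$.

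Take $u=tL$ and apply a union bound over the sets of $t$ columns of $\Phi$. If $d\ge2C_0tL/\varepsilon^2$, then with probability at least $1-\delta$ every $t\times t$ principal submatrix of $E=\Phi^T\Phi/d-I$ has norm at most $\varepsilon$.

Let $r=\lfloor t/2\rfloor\ge t/3$. Split a vector $v$ into pieces $v_1,v_2,\dots$ of $r$ coordinates each, in decreasing order of magnitude, with the last piece possibly shorter. Then $\|v_{l+1}\|_2\le\|v_l\|_1/\sqrt r$. Any two pieces occupy at most $t$ coordinates, so
$$|v^TEv|\le\varepsilon\Big(\sum_l\|v_l\|_2\Big)^2\le\varepsilon\Big(\|v\|_2+\frac{\|v\|_1}{\sqrt r}\Big)^2. \tag{7}$$

*Proof of Theorem 7.* Take $\varepsilon=r\gamma/(18s^2)$, for which the required dimension is $O(s^4L/(t\gamma^2))$. Let $v$ be the difference of two points, one from the hull of each of two $\gamma$-separated families. Then $\|v\|_1\le2s$ and $\|v\|_2^2\ge\gamma$.

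Since $r\gamma\le s^2$, inequality (7) gives
$$|v^TEv|\le\varepsilon\Big(1+\frac{2s}{\sqrt{r\gamma}}\Big)^2\|v\|_2^2\le\frac{9\varepsilon s^2}{r\gamma}\|v\|_2^2=\frac12\|v\|_2^2.$$
Thus $\|\Phi v\|_2^2/d\ge\gamma/2$. ∎

*Proof of Corollary 8.* For part 1, apply Theorem 5 with $\delta=1/2$. Since $4\cdot5^8\le6^8$, its logarithm is at least $\frac19\log m$. Twins give the kernel vector $\mathbf 1_X-\mathbf 1_{X'}$.

For part 2, a $2n$-sparse vector satisfies $\|v\|_1\le\sqrt{2n}\,\|v\|_2$. The right side of (7) is then at most $(8n\varepsilon/r)\|v\|_2^2$. Take $\varepsilon=r/(16n)$ and $\delta=1/3$. ∎

### A.5 Proof of Theorem 9

As in Thomas et al. (2022), we bound the error by the number of hash values lost to collisions. For a set of symbols $S$, define
$$c_i(S)=|S|-|\psi_i(S)|,\qquad c(S)=\sum_{i=1}^kc_i(S).$$
Join two symbols of $S$ when they collide under $\psi_i$. Then $c_i(S)$ is the largest number of edges in a forest of this graph. In particular, it is monotone in $S$.

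For records $x,x'$,
$$|x\cap x'|-c_i(x\cap x')\le|\psi_i(x)\cap\psi_i(x')|\le|x\cap x'|+c_i(x\cup x').$$
The left inequality holds because $\psi_i(x\cap x')$ lies in both images. The right one follows from inclusion–exclusion. Summing over the blocks shows that (1) holds, with scale $1/k$, for
$$\Delta=\frac1k\max_{|S|=2s}c(S). \tag{8}$$

*Small sets.* Fix a set $R$ of $t$ symbols, and put $\lambda=k\binom t2/B$ and $u=\lceil e^2\lambda+tL\rceil$. If $c(R)\ge u$, then there are $u$ collisions that form a forest within each block.

There are at most $(k\binom t2)^u/u!$ candidate collections of this kind. Each involves at most $2u$ hash values and occurs with probability $B^{-u}$. Hence
$$\Pr(c(R)\ge u)\le\frac{\lambda^u}{u!}\le\Big(\frac{e\lambda}u\Big)^u\le e^{-tL}.$$
With probability at least $1-\delta$, therefore, $c(R)\le e^2\lambda+tL$ for every set $R$ of $t$ symbols. Under (2) we have $u=O(tL)$, as used in Section 4.4.

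*Large sets.* Let $|S|=2s$, and fix a maximum forest on $S$ in each block. A uniformly random $t$-subset $R$ of $S$ retains each edge with probability $\binom t2/\binom{2s}2$. The number of retained edges is at most $c(R)$. Thus
$$c(S)\le\frac{\binom{2s}2}{\binom t2}\,(e^2\lambda+tL)\le\frac{15ks^2}B+\frac{8s^2L}t.$$
Substituting this in (8), with $B=d/k$, proves the theorem. ∎

### A.6 Proof of Theorem 11

Let $\tau=\lfloor t/2\rfloor$ and define $Y(R)=\sum_i\min(c_i(R),\tau)$.

*A bound for every set.* Fix a nonempty set $R$ and put $\lambda=\binom{|R|}2/B$. A forest with $j\le\tau$ edges involves at most $t$ symbols, so $\Pr(c_i(R)\ge j)\le\lambda^j/j!$. It follows that
$$\mathbb E\,e^{\min(c_i(R),\tau)}\le\sum_{j\ge0}\frac{(e\lambda)^j}{j!}=e^{e\lambda}.$$

The functions are mutually independent, so $\Pr(Y(R)\ge ek\lambda+|R|L)\le e^{-|R|L}$. These probabilities sum to at most $\sum_{r\ge1}(\delta/2)^r\le\delta$. With probability at least $1-\delta$, then,
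$$Y(R)\le\frac{ek}B\binom{|R|}2+|R|L\qquad\text{for all }R\subseteq\mathcal A. \tag{9}$$

*Subsampling.* Fix hash functions satisfying (9), and fix a set $S$ of size $n=2s$. Form $R$ by keeping each element of $S$ independently with probability $\rho=\sqrt{\tau/n}$.

The collision graph of $\psi_i$ on $S$ is a disjoint union of cliques. It therefore has a matching with $y_i$ edges, where $c_i(S)/2\le y_i\le n/2$. Let $U_i$ count the edges of this matching that lie in $R$. Then $U_i\le c_i(R)$, and $U_i$ is binomial with mean $\rho^2y_i\le\tau/2$.

Every integer $U\ge0$ satisfies $\min(U,\tau)\ge U-U(U-1)/(2\tau)$. Therefore
$$\mathbb E\min(c_i(R),\tau)\ge\mathbb EU_i-\frac{(\mathbb EU_i)^2}{2\tau}\ge\frac38\rho^2c_i(S).$$

Averaging (9) over $R$ now gives
$$\frac38\rho^2c(S)\le\frac{ek\rho^2n^2}{2B}+\rho nL.$$
Since $n=2s$ and $\tau\ge t/3$,
$$c(S)\le\frac{15ks^2}B+\frac{14s^{3/2}L}{\sqrt t}.$$
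The theorem follows from (8). ∎
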